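# Sequential Diagnostic Testing Has Second-Order Regret at Almost Every Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential testing rule decides, patient by patient, which diagnostic tests are worth their prices. For two tests in a fixed order, Liu, Zhou and Cai showed that a rule learned from informatively missing records has regret $o_p(n^{-1/4})$, the order of the errors in its fitted models. Faster rates in this literature rest on margin conditions. We show that, for almost every price vector, no such condition is needed: under the same hypotheses, the same rule has mean regret $o_p(n^{-1/2})$. For any number of ordered tests, we also bound the regret, averaged over a range of prices, by the square of the regression error plus the square of a doubly robust remainder. This squaring fails when tests can be taken in any order. There we prove an automatic weighted margin inequality, which bounds the averaged regret by a squared Hellinger distance, up to logarithms, and leads to a method without propensity estimation. Lower bounds show that the exponents are sharp.

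## 1. Introduction

A diagnostic test is worth ordering when the gain in accuracy outweighs its price. That gain depends on what is already known about the patient and on which tests may follow. It usually has to be learned from clinical records, in which earlier results determined which later results were collected.

Liu, Zhou and Cai (n.d.) proposed COST-Q, a weighted Q-learning method for two tests in a fixed order. They assume that the propensity scores and the contrast regressions converge uniformly at rate $o_p(n^{-1/4})$. Their main theorem gives the same rate for the regret, uniformly in the baseline covariates. Zhou et al. (2026) allow two tests in either order. They prove doubly robust oracle inequalities for the contrasts, convert these into regret bounds, and assume margin conditions to control misclassification. For discrete features missing completely at random, Rezvan et al. (2026) obtain regret of order $n^{-1/2}$.

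In the worst case over prices, regret is of first order in the regression error (Yang, 1999). Known improvements assume that few patients lie near a decision boundary (Audibert and Tsybakov, 2007; Qian and Murphy, 2011; Hu et al., 2021; Laha et al., 2024). With margin exponent one, the standard comparison inequalities square a uniform error, but raise an $L_2$ error only to the power $4/3$.

We obtain second-order regret without assuming a margin condition, for any number $M$ of tests.

1. **The same hypotheses give a squared rate.** At almost every price, the conditional regret of COST-Q has $L_r$ norm $o_p(n^{-(1+1/r)/4})$ for all $1\le r\le\infty$. The theorem of Liu et al. is the case $r=\infty$. We also give a sharp bound on the dimension of the exceptional prices.
2. **Mean squared errors suffice.** Under fixed order, the price-averaged regret is quadratic in the $L_2$ regression errors and in the product of the nuisance errors. For $\beta$-smooth contrasts in dimension $p$, the rate $n^{-\beta/(2\beta+p)}$ becomes $n^{-2\beta/(2\beta+p)}$.
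3. **Free order needs a different metric.** Here the usual margin condition can fail on an open set of prices. We prove that a weighted substitute always holds, and deduce a bound in squared Hellinger distance. In a Hölder model with two discrete tests, the resulting rate $n^{-\beta/(\beta+p_0)}$ is minimax up to one logarithm.

For a single binary decision, it is classical that averaging regret over the cost threshold gives squared error (Schervish, 1989; Langford and Zadrozny, 2005). Flores et al. (2026) derive a related scoring rule from sequential search. The principle that random costs break ties comes from the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). That lemma gives every coordinate of a solution its own random cost. In our problem, $M$ prices are shared by all patients and must separate infinitely many adaptive rules.

Section 2 sets up the problem, Section 3 describes two estimators, Section 4 states the results, and Section 5 concludes. The proofs are in Supplement A.

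## 2. Problem Setup

Let $Z=(Y,X_0,X_1,\dots,X_M)$ have law $P$. Here $Y$ is the outcome, $X_0\in\mathbb R^{p_0}$ is free baseline information, and $X_j\in\mathbb R^{p_j}$ is the result of test $j$. For $J\subset[M]=\{1,\dots,M\}$, write $X_J=(X_j)_{j\in J}$, $\mathcal F_J=\sigma(X_0,X_J)$ and $J+j=J\cup\{j\}$. Given predictors $m_J$, a loss $L$ and prices $c\in[0,1]^M$, put
$$\ell_J=L(Y,m_J(X_0,X_J)),\qquad Err_J=\ell_J+\sum_{j\in J}c_j .$$
Losses are bounded, and we choose units so that $0\le\ell_J\le1$.

A *state* is a triple $(J,x_0,x_J)$. Under **fixed order**, the available tests are those with $j>\max J$, where $\max\emptyset=0$. Under **free order**, every $j\notin J$ is available. A rule $d$ uses the results seen so far to order an available test or to stop. We write $J_d$ for its final set of tests and $Q^d(x_0)=\mathbb E[Err_{J_d}\mid X_0=x_0]$.

We fix Borel versions of all conditional laws and compute the optimal rule $d^*$ by backward induction. Ties go first to stopping and then to the largest index. Put $J^*=J_{d^*}$. The conditional regret and the mean regret are
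$$R(d;x_0)=Q^d(x_0)-Q^{d^*}(x_0),\qquad R(d)=\mathbb E\,R(d;X_0).$$
A rule is **$\varepsilon$-optimal** if, from every state, its conditional expected loss is within $\varepsilon$ of the minimum.

The data $\mathcal D$ are $n\ge M$ independent copies of $(Y,X_0,S,X_S)$, where $S$ is the set of tests the clinician ordered. Let $S_j=\mathbb I(j\in S)$ and $H_j=(X_0,(S_k,S_kX_k)_{k<j})$.

**Assumption 1 (Independence and positivity)** *There is $\kappa>0$ such that the following holds. Under fixed order, $S_j\perp(Y,X_j,\dots,X_M)\mid H_j$ and $\pi_j:=\mathbb P(S_j=1\mid H_j)\ge\kappa$. Under free order, each decision is independent of $Y$ and the unseen results given the record so far, and testing continues with conditional probability at least $\kappa$ while a test remains.*

Some of our results hold at individual prices. Others average over a distribution $\nu$ of prices, for example the uniform distribution on a box around a nominal price list.

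**Assumption 2 (Price distribution)** *Under $\nu$, the prices $c_1,\dots,c_M\in[0,1]$ are independent and have densities bounded by $\rho$.*

The learner is told $c$, and its regret is measured against the rule that is optimal at that $c$. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_r$ refer to a new patient, $\mathbb E_\nu$ to the prices, and $\mathbb E_{\mathcal D}$ to the data. Families of rules are taken to be measurable in $c$.

## 3. Method

### 3.1 Reservation prices

Under fixed order, define the benefit of test $j>\max J$ recursively by
$$B_{j|J}=\mathbb E\Big[\ell_J-\ell_{J+j}+\max_{k>j}\,(B_{k|J+j}-c_k)_+\ \Big|\ \mathcal F_J\Big],\tag{1}$$
where an empty maximum is zero. Then $B_{j|J}\in[-1,1]$, and $c_j-B_{j|J}$ is the contrast between ordering test $j$ and stopping. Define the reservation price
$$W_{j|J}=B_{j|J}-\max_{k>j}\,(B_{k|J}-c_k)_+ .\tag{2}$$
The optimal rule passes through $j=1,\dots,M$ and, holding $J$, orders test $j$ exactly when $c_j<W_{j|J}$. Neither $B_{j|J}$ nor $W_{j|J}$ depends on $c_1,\dots,c_j$.

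**Proposition 1** *Under fixed order, every rule satisfies*
$$R(d)=\sum_{j=1}^M\sum_{J\subset[j-1]}\mathbb E\Big[|c_j-W_{j|J}|\ \mathbb I\big\{J_d\cap[j-1]=J,\ \ \mathbb I(j\in J_d)\ne\mathbb I(c_j<W_{j|J})\big\}\Big].$$
*The same identity holds conditionally from any state, with the sum taken over the remaining tests.*

### 3.2 Estimating $d^*$ under fixed order

We use augmented inverse probability weighting (Robins et al., 1994) inside a least squares criterion, as in orthogonal learning (Foster and Syrgkanis, 2023). Let $\widehat\pi_j(H_j)$ be a propensity model. Let $\widehat P_j$ be a working model for the law of $(Y,X_j,\dots,X_M)$ given $H_j$. Both are fitted on separate data, without using the prices, and we treat them as fixed.

**Assumption 3 (Nuisance models)** *We have $\kappa\le\widehat\pi_j\le1$, and $\widehat P_j$ has a density $1+r_j\in[0,K]$ with respect to the true conditional law.*

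The choice $\widehat P_j=0$ is allowed. It has $r_j=-1$ and gives ordinary importance weighting. We measure the nuisance error by the product
$$b=\max_j\|(\widehat\pi_j-\pi_j)\,r_j\|_2 .$$
For $I=\{k_1<\dots<k_s\}$, put $\omega_0=1$ and $\omega_i=\prod_{t\le i}S_{k_t}/\widehat\pi_{k_t}$. For bounded $f=f(Y,X_0,X_I)$, define
$$\Gamma_If=\omega_sf-\sum_{i=1}^s(\omega_i-\omega_{i-1})\,\widehat P_{k_i}f .$$
Here $\widehat P_{k_i}f$ integrates out $Y,X_{k_i},\dots,X_{k_s}$. The other arguments of $f$ are observed whenever $\omega_{i-1}>0$, so $\Gamma_If$ can be computed from a record.

**Proposition 2** *Under Assumptions 1 and 3, with $C=C(M,\kappa,K)$,*
$$|\mathbb E\,\Gamma_If-\mathbb Ef|\le Cb\|f\|_2,\qquad\|\Gamma_If\|_2\le C\|f\|_2,\qquad\|\Gamma_If\|_\infty\le C\|f\|_\infty .$$

Let $\mathscr H_{j|J}$ be a finite set of functions of $(x_0,x_J)$ with values in $[-1,1]$, such as a net of a larger model space.

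**Algorithm 1: Q-learning of benefits**

- **Step 1:** Split the data into $M$ folds of size at least $\lfloor n/M\rfloor$.
- **Step 2:** For $j=M,\dots,1$ and each $J\subset[j-1]$, put $\widehat T_{j|J}=\ell_J-\ell_{J+j}+\max_{k>j}(\widehat B_{k|J+j}-c_k)_+$. Let $\widehat B_{j|J}$ minimize the mean of $\Gamma_{J+j}\{(\widehat T_{j|J}-g)^2\}$ on fold $j$ over $g\in\mathscr H_{j|J}$, with ties broken in a fixed order.
- **Output:** The rule $\widehat d$ with reservation prices $\widehat W_{j|J}$ computed from $\widehat B$ by (2).

By construction, $\widehat B_{j|J}$ does not depend on $c_1,\dots,c_j$.

### 3.3 Estimating $d^*$ and $m$ under either order

Let $\mathscr P$ be a finite set of conditional densities of $(Y,X_1,\dots,X_M)$ given $X_0$, with respect to a product measure. We identify each with the joint law that has the true marginal of $X_0$. Write $q_J$ for the marginal density of $(Y,X_J)$ given $X_0$ under $q$.

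**Algorithm 2: Likelihood-based testing**

- **Step 1:** Let $\widehat P$ maximize $\sum_i\log q_{S^i}(Y^i,X^i_{S^i}\mid X_0^i)$ over $q\in\mathscr P$.
- **Output:** The rule $\widehat d$ that is optimal under $\widehat P$ at price $c$. If the predictors are not given and the loss is squared error, use $\widehat m_J=\mathbb E_{\widehat P}[Y\mid\mathcal F_J]$.

No propensity model appears, because the missingness is ignorable (Rubin, 1976). Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The next bound applies the standard argument of Barron and Cover (1991) and Li (1999) to incomplete records.

**Proposition 3** *Under Assumption 1,*
$$\mathbb E_{\mathcal D}\,h^2(P,\widehat P)\le\kappa^{-M}\Big\{\min_{Q\in\mathscr P}\mathrm{KL}(P\|Q)+\frac{2\log|\mathscr P|}n\Big\}.$$

## 4. Theoretical Results

### 4.1 Convergence of $d$ under uniform error bounds

The first theorem applies to every uniformly accurate rule, however it was learned.

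**Theorem 4 (Second-order regret from uniform accuracy)** *Suppose that the order is fixed.*

*(i) For each $\alpha\in(0,1]$ there is a set $N_\alpha$ of prices, depending only on $P$ and the losses $\ell_J$, with zero $(M-1+\alpha)$-dimensional Hausdorff measure and the following property. For each $c\notin N_\alpha$ there is $A<\infty$ such that, for all $\varepsilon>0$, every $\varepsilon$-optimal rule satisfies*
$$\mathbb P(J_d\ne J^*)\le A\varepsilon^\alpha,\qquad\|R(d;\cdot)\|_r\le A^{1/r}\varepsilon^{1+\alpha/r}\quad(1\le r\le\infty).$$

*(ii) Under Assumption 2, if $d_c$ is $\varepsilon$-optimal at each price $c$, then*
$$\sup_{x_0}\mathbb E_\nu R(d_c;x_0)\le4M\rho\,\varepsilon^2 .$$

Theorems 4 and 5 of Liu et al. state that, for $M=2$ and under their Assumptions 1–5, the COST-Q rule is $\varepsilon_n$-optimal with $\varepsilon_n=o_p(n^{-1/4})$. Since $A$ does not depend on the rule or on $\varepsilon$, we obtain the following.

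**Corollary 5 (Convergence of COST-Q)** *At every price outside the Lebesgue-null set $N_1$, that conclusion implies*
$$\|Q^{\widehat d}-Q^{d^*}\|_r=o_p\big(n^{-(1+1/r)/4}\big)\qquad(1\le r\le\infty).$$
*In particular, $R(\widehat d)=o_p(n^{-1/2})$. Moreover, $\mathbb P(J_{\widehat d}\ne J^*)=o_p(n^{-1/4})$. Outside $\bigcap_\alpha N_\alpha$, a set of Hausdorff dimension at most one, it implies $R(\widehat d)=o_p(n^{-s})$ for some $s>1/4$.*

### 4.2 Convergence of $d$ under mean squared error bounds

Uniform convergence is a demanding requirement for flexible regression methods. For the averaged regret it can be dropped.

**Assumption 4 (Model spaces)** *There are $a\ge0$ and $D\ge1$ such that $\log|\mathscr H_{j|J}|\le D$ and $\min_{g\in\mathscr H_{j|J}}\|g-B_{j|J}\|_2\le a$, for all $j,J$ and $\nu$-almost every $c$.*

**Theorem 6 (Convergence of Q-learning)** *Suppose that the order is fixed and Assumption 2 holds. For any estimators $\widehat B_{j|J}$ that do not depend on $c_1,\dots,c_j$, the rule defined by (2) satisfies*
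$$\mathbb E_\nu R(\widehat d)\le\frac\rho2\sum_{j,J}\mathbb E_\nu\|\widehat W_{j|J}-W_{j|J}\|_2^2\le2M\rho\sum_{j,J}\mathbb E_\nu\|\widehat B_{j|J}-B_{j|J}\|_2^2 .\tag{3}$$
*Under Assumptions 1–4, Algorithm 1 satisfies, with $C=C(M,\kappa,K)$,*
$$\mathbb E_{\mathcal D}\mathbb E_\nu R(\widehat d)\le C\rho\Big(a^2+\frac Dn+b^2\Big).$$

Thus averaged regret $o(n^{-1/4})$ needs only $L_2$ regression errors $o(n^{-1/8})$ and $L_4$ nuisance errors $o(n^{-1/16})$.

For example, suppose that the covariates lie in unit cubes and the benefits lie in a fixed $\beta$-Hölder ball. Put $p=p_0+\dots+p_{M-1}$. There are $a$-nets with $D\lesssim a^{-p/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so the bound is of order $n^{-2\beta/(2\beta+p)}+b^2$. No condition on the covariate density is needed.

### 4.3 Convergence of $d$ and $m$ under either order

Under free order, two first actions can be nearly tied over a whole range of prices. This happens when both tests will almost certainly be ordered in the end. The next theorem therefore compares final sets of tests. Put
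$$\lambda_\delta=\rho\log(1+1/\delta),\qquad\gamma=\begin{cases}1&\text{under fixed order},\\ \lceil M/2\rceil&\text{under free order}.\end{cases}$$

**Theorem 7 (Automatic weighted margin)** *For every $P$ and $\delta\in(0,1]$ there is a measurable weight $w(z,c)\ge1$ such that, at every price and for every rule,*
$$\mathbb E\Big[\frac{\mathbb I(J_d\ne J^*)}{w(Z,c)}\Big]\le R(d)+\delta .$$
*Under Assumption 2, this weight satisfies $\sup_z\mathbb E_\nu w(z,c)\le C_M\lambda_\delta^\gamma$.*

The bound on $\mathbb E_\nu w$ holds at every $z$. It can therefore be integrated against any estimation error that does not depend on the price.

**Theorem 8 (Convergence of $\widehat d$ and $\widehat m$)** *Let Assumption 2 hold. Let $\widehat P$ be any law not depending on $c$, and let $\widehat d$ be optimal under $\widehat P$. Then, for $\delta\in(0,1]$,*
$$\mathbb E_\nu R(\widehat d)\le\delta+C_M\lambda_\delta^\gamma\,h^2(P,\widehat P).$$
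*If Assumption 1 also holds, Algorithm 2 satisfies*
$$\mathbb E_{\mathcal D}\mathbb E_\nu R(\widehat d)\le C_M\kappa^{-M}\{\rho\log(1+n)\}^\gamma\Big\{\min_{Q\in\mathscr P}\mathrm{KL}(P\|Q)+\frac{1+\log|\mathscr P|}n\Big\}.$$
*For squared loss with $Y\in[0,1]$, both bounds also hold for the excess loss of the learned pair $(\widehat d,\widehat m)$ over the best pair of testing rule and predictors.*

As an example, let $(Y,X_1,\dots,X_M)$ take $N$ values, with conditional probabilities in a $\beta$-Hölder ball on $[0,1]^{p_0}$. Call this the *discrete Hölder model*. Take an $\eta$-net of the model in supremum norm, and replace each member $q$ by $(q+\eta)/(1+N\eta)$. Then $\min\mathrm{KL}\le N\eta$ and $\log|\mathscr P|\lesssim\eta^{-p_0/\beta}$. Optimizing $\eta$ gives
$$\mathbb E_{\mathcal D}\mathbb E_\nu R(\widehat d)\lesssim n^{-\beta/(\beta+p_0)}\log^\gamma(1+n).\tag{4}$$
If the probabilities are bounded away from zero, then $\min\mathrm{KL}\lesssim\eta^2$ and the exponent improves to $2\beta/(2\beta+p_0)$. Both exponents exceed the first-order exponent $\beta/(2\beta+p_0)$.

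The averaged bounds also control individual prices. Suppose that a rule is refitted at sample sizes $2^k$, with averaged regret at most $t_k$. Then $\sum_k\mathbb E_{\mathcal D}R(\widehat d_k)/(k^2t_k)$ has finite $\nu$-mean. So the same rate holds at $\nu$-almost every fixed price, up to a factor $\log^2n$.

### 4.4 Sharpness

**Theorem 9 (Lower bounds)**

*(i) Under fixed order, for each $\alpha\in(0,1]$ there are a law $P$ and a set of prices of Hausdorff dimension $M-1+\alpha$ with the following property. At each of these prices and for all small $\varepsilon$, some $\varepsilon$-optimal rule has $\|R(d;\cdot)\|_r\gtrsim\varepsilon^{1+\alpha/r}$ for all $1\le r\le\infty$.*

*(ii) Let $M=1$ and let $\nu$ be uniform on $[0,1]$. In every model with $B=B_{1|\emptyset}\in[0,1]$,*
$$\inf_{\widehat d}\sup_P\mathbb E_{\mathcal D}\mathbb E_\nu R(\widehat d)=\tfrac12\inf_{\widehat B}\sup_P\mathbb E_{\mathcal D}\|\widehat B-B\|_2^2 .$$

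*(iii) Let $M=2$ and $p_0\ge1$, let the order be free, and let $\nu$ be any distribution on $[1/20,1/10]^2$. In the discrete Hölder model with binary $Y$, four-valued tests and squared loss,*
$$\inf_{\widehat d}\sup_P\mathbb E_{\mathcal D}\mathbb E_\nu R(\widehat d)\gtrsim n^{-\beta/(\beta+p_0)} .$$
*This holds with complete records and known optimal predictors, on a submodel where every contrast is known in advance to within $n^{-\beta/(\beta+p_0)}$ in supremum norm.*

Part (i) shows that the exponents and dimensions in Theorem 4 are sharp. Part (ii) is the classical one-decision equivalence, and shows that the square in (3) cannot be replaced by a higher power. Part (iii) matches (4) up to one logarithm. It also shows that no bound quadratic in the contrast errors holds under free order.

## 5. Conclusion

For typical prices, errors in the fitted models affect the mean regret of sequential testing only at second order. Under fixed order this squares the rate of Liu et al. with no further assumption on the patient population. Under free order the same effect holds in Hellinger distance.

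The exceptional prices cannot be removed, and at a fixed price the worst conditional regret can remain of first order. We have not shown that the logarithms in Theorem 8 are necessary. The constants in Theorems 6–8 grow quickly with $M$, and we make no claim about computational efficiency.

## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

G. A. Flores, Y. Deshpande, J. R. Brea, and A. C. Wilson. Pandora's regret: a proper scoring rule for evaluating sequential search. arXiv:2605.01936, 2026.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51:879–908, 2023.

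Y. Hu, N. Kallus, and M. Uehara. Fast rates for the regret of offline reinforcement learning. In *Conference on Learning Theory*, 2021.

N. Laha, A. Sonabend-W, R. Mukherjee, and T. Cai. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Annals of Statistics*, 52:679–707, 2024.

J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. In *AISTATS*, 2005.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

D. Liu, D. Zhou, and T. Cai. Optimizing the cost-benefit of diagnostic tests in clinical decision-making. Manuscript, n.d.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

M. Qian and S. A. Murphy. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210, 2011.

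R. Rezvan, V. Schütz, H. Wu, L. Aronsson, and M. Haghir Chehreghani. Active feature acquisition with incomplete training data. arXiv:2609.32325, 2026.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

D. B. Rubin. Inference and missing data. *Biometrika*, 63:581–592, 1976.

M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17:1856–1879, 1989.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Yang. Minimax nonparametric classification, Part I: rates of convergence. *IEEE Transactions on Information Theory*, 45:2271–2284, 1999.

D. Zhou, Y. Zhang, D. Jin, Y. Zheng, L. Tian, and T. Cai. Cost-optimal sequential testing via doubly robust Q-learning. arXiv:2604.11165, 2026.

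## A. Supplementary materials

### A.1 Proof of the propositions in Section 3

**Proof of Proposition 1.** Regard a rule as making $M$ successive decisions, each to order or to skip. With $J\subset[j-1]$ in hand and tests $j,\dots,M$ undecided, put
$$U_{j,J}=\mathbb E[Err_J\mid\mathcal F_J]-\max_{k\ge j}(B_{k|J}-c_k)_+ .$$
Skipping test $j$ leads to $U_{j+1,J}$. By (1) and (2), ordering it leads on average to
$$\mathbb E[U_{j+1,J+j}\mid\mathcal F_J]=U_{j+1,J}+c_j-W_{j|J}.$$
The smaller of these two quantities is $U_{j,J}$, so $U$ is the optimal conditional loss. Along the path of $d$, the conditional mean increment of $U$ is zero at an optimal decision and $|c_j-W_{j|J}|$ at the opposite decision. Summing the increments proves the identity. ■

**Proof of Proposition 2.** We have
$$\Gamma_If-f=\sum_i\omega_{i-1}\Big(\frac{S_{k_i}}{\widehat\pi_{k_i}}-1\Big)(f-\widehat P_{k_i}f).$$
Fix $i$ and write $k=k_i$. The variable $\omega_{i-1}(f-\widehat P_kf)$ is a function of $(H_k,Y,X_k,\dots,X_M)$. By Assumption 1, we may replace $S_k$ by $\pi_k$ when taking expectations. On $\{\omega_{i-1}>0\}$ we have $\widehat P_kf=\mathbb E[(1+r_k)f\mid H_k]$. The $i$th term therefore has mean
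$$-\mathbb E\big[\omega_{i-1}(\pi_k/\widehat\pi_k-1)\,r_kf\big].$$
By Cauchy–Schwarz, this is at most $\kappa^{-M}b\|f\|_2$ in absolute value. The norm bounds follow from $\omega_i\le\kappa^{-M}$ and from $|\widehat P_kf|\le K\,\mathbb E[|f|\mid H_k]$ on $\{\omega_{i-1}>0\}$. ■

**Proof of Proposition 3.** Write $\mathbb I(S=J)$ as a product of decision indicators, summed over the possible orders. In $\mathbb E[f(Y,X_0,X_J)\mathbb I(S=J)]$, Assumption 1 lets us replace these indicators by their propensities, starting from the last. Hence a record with $S=J$ has conditional density $g_J(x_0,x_J)\,p_J(y,x_J\mid x_0)$, where $g_J$ is built from the propensities. For every $z$ we have $\sum_Jg_J(x_0,x_J)=1$ and $g_{[M]}\ge\kappa^M$.

For a candidate $Q$, let $Q^o$ be the law of a record with density $q^o=g_Jq_J$. The data processing inequality and the contribution of complete records give, respectively,
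$$\mathrm{KL}(P^o\|Q^o)\le\mathrm{KL}(P\|Q),\qquad h^2(P^o,Q^o)\ge\kappa^Mh^2(P,Q).\tag{5}$$
Let $L_n(Q)=\sum_i\log(q^o/p^o)(O^i)$, where $O^i$ is the $i$th record. Then $\widehat P$ maximizes $L_n$. Put $A(Q)=\int\sqrt{p^oq^o}$. We may assume that some candidate has finite divergence, and discard those with $A(Q)=0$.

For each remaining $Q$, the variable $\exp\{L_n(Q)/2-n\log A(Q)\}$ has mean one. Bounding its value at $\widehat P$ by the sum over $Q$ and applying Jensen's inequality gives
$$\mathbb E_{\mathcal D}\big[L_n(\widehat P)/2-n\log A(\widehat P)\big]\le\log|\mathscr P| .$$
For every $Q\in\mathscr P$ we have $\mathbb E_{\mathcal D}L_n(\widehat P)\ge-n\,\mathrm{KL}(P^o\|Q^o)$. Also $h^2(P^o,Q^o)=2-2A(Q)\le-2\log A(Q)$. Combining these facts with (5) proves the claim. ■

### A.2 Proof of the convergence under uniform error bounds

Let $V(c)=\min_d\mathbb E\,Err_{J_d}$, defined for all $c\in\mathbb R^M$. It is a minimum of affine functions, so it is concave, and its coordinate slopes lie in $[0,1]$. With $e_j$ the $j$th unit vector, put
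$$\Lambda_t(c)=\sum_{j=1}^M\{2V(c)-V(c+te_j)-V(c-te_j)\}.$$
We first bound regret by this measure of curvature.

**Lemma 10** *Under fixed order, every $\varepsilon$-optimal rule satisfies*
$$R(d)\le\varepsilon\,\mathbb P(J_d\ne J^*)\le\Lambda_{2\varepsilon}(c).$$

**Proof.** Let $E_j$ be the event that $|c_j-W_{j|J^*\cap[j-1]}|\le\varepsilon$.

Consider the event that $d$ and $d^*$ first disagree at test $j$, with $J$ in hand. It belongs to $\mathcal F_J$. On it, the conditional regret of $d$ from the state $(J,X_0,X_J)$ is at most $\varepsilon$. By Proposition 1, that regret is at least $|c_j-W_{j|J}|$. The event is therefore contained in $E_j$. Summing over these disjoint events gives
$$R(d)\le\varepsilon\,\mathbb P(J_d\ne J^*)\le\varepsilon\sum_j\mathbb P(E_j).\tag{6}$$

Fix $j$ and let $u=\mathbb P(j\in J^*)$. Modify $d^*$ so that it always orders test $j$ on $E_j$ and then continues optimally. At price $c$, this adds at most $\varepsilon\,\mathbb P(E_j,\,j\notin J^*)$ to the loss. It raises the probability of ordering test $j$ by $\mathbb P(E_j,\,j\notin J^*)$. Evaluating the modified rule at price $c-2\varepsilon e_j$ gives
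$$V(c-2\varepsilon e_j)\le V(c)-2\varepsilon u-\varepsilon\,\mathbb P(E_j,\,j\notin J^*).$$
Modifying $d^*$ to skip test $j$ on $E_j$ gives, in the same way,
$$V(c+2\varepsilon e_j)\le V(c)+2\varepsilon u-\varepsilon\,\mathbb P(E_j,\,j\in J^*).$$
Add the two inequalities, sum over $j$, and use (6). ■

**Proof of Theorem 4.** (i) The negative distributional Laplacian of $V$ is a nonnegative Radon measure $\mu$. Write $\mathbb B(c,s)$ for the Euclidean ball, and define
$$N_\alpha=\Big\{c:\ \limsup_{s\downarrow0}\frac{\mu(\mathbb B(c,s))}{s^{M-1+\alpha}}=\infty\Big\}.$$
For any Radon measure, the points of infinite upper $k$-dimensional density form a set of zero $k$-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). This gives the stated size of $N_\alpha$.

Fix $c\notin N_\alpha$. Then $\mu(\mathbb B(c,s))\le A's^{M-1+\alpha}$ for some $A'<\infty$ and all $s\le4$. Let $v$ be a supergradient of $V$ at $c$, and put $f(y)=V(c)+v\cdot(y-c)-V(y)$. This function is convex and nonnegative, vanishes at $c$, and has Laplacian $\mu$. By Green's formula, its mean over the sphere of radius $s_0\le4$ about $c$ is
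$$\frac1{|\mathbb S^{M-1}|}\int_0^{s_0}\frac{\mu(\mathbb B(c,s))}{s^{M-1}}\,ds\le C_MA's_0^{1+\alpha}.$$

By convexity, $f(c\pm te_j)$ is at most the mean of $f$ over $\mathbb B(c\pm te_j,t)$. Since $f\ge0$, this is at most $2^M$ times its mean over $\mathbb B(c,2t)$. Therefore
$$\Lambda_t(c)=\sum_j\{f(c+te_j)+f(c-te_j)\}\le C_MA't^{1+\alpha}\qquad(t\le2).$$
Lemma 10 now gives $\mathbb P(J_d\ne J^*)\le A\varepsilon^\alpha$ and $R(d)\le A\varepsilon^{1+\alpha}$ for $\varepsilon\le1$. Taking $A\ge1$ covers $\varepsilon>1$. Finally, $0\le R(d;\cdot)\le\varepsilon$, so $\|R(d;\cdot)\|_r^r\le\varepsilon^{r-1}R(d)$ for finite $r$. The case $r=\infty$ is immediate.

(ii) Let $g$ be concave on $\mathbb R$ with slopes in $[0,1]$. The measure $\tau=-g''$ has mass at most one, and
$$2g(s)-g(s+t)-g(s-t)=\int(t-|s-y|)_+\,\tau(dy).$$
The integral of this expression over $s$ is at most $t^2$. Integrating the $j$th term of $\Lambda_t$ first over $c_j$ gives $\mathbb E_\nu\Lambda_t\le M\rho t^2$. Apply this bound and Lemma 10 to the conditional law given $X_0=x_0$, with $t=2\varepsilon$. ■

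### A.3 Proof of the convergence of Q-learning

**Proof of Theorem 6.** In Proposition 1, a wrong decision at $(j,J)$ requires $c_j$ to lie between $W_{j|J}$ and $\widehat W_{j|J}$. Drop the requirement that $J$ is reached. Neither endpoint depends on $c_j$, so integration over $c_j$ gives at most $\rho(\widehat W_{j|J}-W_{j|J})^2/2$. This proves the first inequality in (3). The second follows from
$$|\widehat W_{j|J}-W_{j|J}|\le2\max_{k\ge j}|\widehat B_{k|J}-B_{k|J}| .$$

For Algorithm 1, fix $c$, $j$ and $J$, and condition on folds $j+1,\dots,M$. Write $\widehat T=\widehat T_{j|J}$ and $\bar g=\mathbb E[\widehat T\mid\mathcal F_J]$. For $g\in\mathscr H_{j|J}$, put
$$f_g=(\widehat T-g)^2-(\widehat T-\bar g)^2,\qquad s_g=\|g-\bar g\|_2 .$$
Then $\mathbb Ef_g=s_g^2$, $\|f_g\|_2\le Cs_g$ and $\|f_g\|_\infty\le C$. By linearity of $\Gamma$, the estimator $\widehat B_{j|J}$ minimizes the fold mean $\mathbb P_n\Gamma_{J+j}f_g$.

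Apply Proposition 2, Bernstein's inequality and a union bound. With probability at least $1-2e^{-t}$, for all $g\in\mathscr H_{j|J}$,
$$|\mathbb P_n\Gamma_{J+j}f_g-s_g^2|\le Cs_g\Big(b+\sqrt{\tfrac{D+t}n}\Big)+C\tfrac{D+t}n\le\tfrac12s_g^2+C'\Big(b^2+\tfrac{D+t}n\Big).$$
On this event, $\|\widehat B_{j|J}-\bar g\|_2^2\le3\min_gs_g^2+4C'\{b^2+(D+t)/n\}$. Moreover, $\min_gs_g\le a+\|\bar g-B_{j|J}\|_2$, and (1) gives
$$\|\bar g-B_{j|J}\|_2\le\sum_{k>j}\|\widehat B_{k|J+j}-B_{k|J+j}\|_2 .$$
Integrating the tail in $t$ and using backward induction on $j$, we obtain
$$\mathbb E_{\mathcal D}\|\widehat B_{j|J}-B_{j|J}\|_2^2\le C(a^2+D/n+b^2).$$
Substitution in (3) completes the proof. ■

### A.4 Proof of the weighted margin inequality

**Proof of Theorem 7.** Consider rules that start with the tests in $J$ already in hand. Let $J^*_J$ be the final set of the optimal such rule. It does not depend on the prices of the tests in $J$. For a rule $d$ from $J$, put
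$$R_J(d)=\mathbb E[Err_{J_d}-Err_{J^*_J}\mid\mathcal F_J].$$
By downward induction on $|J|$, we construct weights $w_J(z,c)\ge1$, not depending on $(c_i)_{i\in J}$, such that every rule from $J$ satisfies
$$\mathbb E\big[\mathbb I(J_d\ne J^*_J)/w_J\mid\mathcal F_J\big]\le R_J(d)+\delta\quad\text{almost surely}.\tag{7}$$
If no test is available, take $w_J=1$.

Otherwise, label stopping by $0$ and each available test by its index. Put $G_0=J$ and $G_j=J^*_{J+j}$, and let $A_j=\mathbb E[Err_{G_j}\mid\mathcal F_J]$ for each action $j$. For each pair of distinct actions $j,l$, we first find a weight $v_{jl}$ such that
$$\mathbb E\big[\mathbb I(G_j\ne G_l)/v_{jl}\mid\mathcal F_J\big]\le|A_j-A_l|+\delta .\tag{8}$$
We will use the following change of variables. If $g$ is nondecreasing and 1-Lipschitz on $[0,1]$, then
$$\int_0^1\frac{g'(t)}{|g(t)|+\delta}\,dt=\int_{g(0)}^{g(1)}\frac{du}{|u|+\delta}\le2\log(1+1/\delta).\tag{9}$$

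*Case 1: one action excludes the other.* Suppose that $j$ is a test, and that either $l=0$ or the order is fixed and $l>j$. Then $A_j-A_l$ is $c_j$ plus a term that does not depend on $c_j$. The weight $v_{jl}=1/(|A_j-A_l|+\delta)$ satisfies (8), and (9) gives $\mathbb E_\nu v_{jl}\le2\lambda_\delta$.

*Case 2: two tests under free order.* Put
$$I=J\cup\{j,l\},\qquad\sigma_j=\mathbb P(l\notin G_j\mid\mathcal F_J),\qquad\sigma_l=\mathbb P(j\notin G_l\mid\mathcal F_J).$$
Starting from $I$, one can imitate the optimal rule from $J+j$, looking at $X_l$ only if that rule asks for it. This defines a rule $d'$ from $I$ with final set $G_j\cup\{l\}$. Its loss is at most $Err_{G_j}+2\,\mathbb I(l\notin G_j)$. Also $A_j\le\mathbb E[Err_{J^*_I}\mid\mathcal F_J]$, because ordering $l$ directly after $j$ is allowed. Hence $\mathbb E[R_I(d')\mid\mathcal F_J]\le2\sigma_j$.

Now $\mathbb I(G_j\ne J_I^*)\le\mathbb I(l\notin G_j)+\mathbb I(J_{d'}\ne J_I^*)$. Using $w_I\ge1$ and (7) for $I$, we get
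$$\mathbb E[\mathbb I(G_j\ne J_I^*)/w_I\mid\mathcal F_J]\le3\sigma_j+\delta .$$
The same holds with $j$ and $l$ exchanged. If $G_j\ne G_l$, at least one of them differs from $J_I^*$. Therefore (8) holds with
$$v_{jl}=w_I\,\frac{3\sigma_j+3\sigma_l+2\delta}{|A_j-A_l|+\delta}.$$

To average this weight, fix $z$ and all prices except $c_j$. The function $A_j$ has slope one in $c_j$. The function $A_l$ is a minimum of affine functions of $c_j$ with slopes in $[0,1]$, and the optimal continuation has slope $1-\sigma_l$. Thus $A_j-A_l$ is nondecreasing and 1-Lipschitz in $c_j$, with derivative $\sigma_l$ almost everywhere. By (9), the mean of $\sigma_l/(|A_j-A_l|+\delta)$ over $c_j$ is at most $2\lambda_\delta$. The term with $\sigma_j$ is handled by integrating over $c_l$. Since $w_I$ depends on neither price,
$$\mathbb E_\nu v_{jl}\le(2+12\lambda_\delta)\,\mathbb E_\nu w_I .$$

*Combining the weights.* Define
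$$w_J=2\Big(\sum_{j\text{ available}}w_{J+j}+\sum_{\{j,l\}}v_{jl}\Big),$$
where the second sum is over pairs of distinct actions. This weight is at least one and does not depend on $(c_i)_{i\in J}$.

Let $j$ be the optimal first action and $l$ the first action of $d$. Both are $\mathcal F_J$-measurable. We have
$$\mathbb I(J_d\ne J^*_J)\le\mathbb I(J_d\ne G_l)+\mathbb I(G_l\ne G_j),\qquad R_J(d)=\mathbb E[R_{J+l}(d)\mid\mathcal F_J]+(A_l-A_j).$$
In both formulas the first term is zero if $l=0$, and the second is zero if $l=j$. Apply (7) for $J+l$ to the first indicator and (8) to the second. The left side of (7) is then at most $\{R_J(d)+2\delta\}/2$, which completes the induction.

Finally, let $\xi_k$ be the maximum of $\sup_z\mathbb E_\nu w_J$ over sets with $|J|=M-k$. Recall that $\lambda_\delta\ge\log2$. We have $\xi_0=1$, $\xi_1\le C_M\lambda_\delta$, and
$$\xi_k\le C_M(\xi_{k-1}+\lambda_\delta+\lambda_\delta\xi_{k-2})\qquad(k\ge2).$$
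The last term is absent under fixed order. It follows that $\xi_M\le C_M\lambda_\delta^\gamma$. Take $w=w_\emptyset$. ■

### A.5 Proof of the convergence of $\widehat d$ and $\widehat m$

**Proof of Theorem 8.** Let $p$ and $\widehat p$ be densities with respect to a common measure. Put $u=|\sqrt p-\sqrt{\widehat p}|$, so that $h^2=\int u^2$. Suppose more generally that the expected loss of $\widehat d$ under $\widehat P$ is within $\zeta$ of the minimum.

Let $E=\{J_{\widehat d}\ne J^*\}$. We have $|Err_{J_{\widehat d}}-Err_{J^*}|\le(M+1)\mathbb I_E$ and $|p-\widehat p|\le u^2+2u\sqrt p$. Cauchy–Schwarz and Theorem 7 give
$$\begin{aligned}R(\widehat d)&\le\zeta+(M+1)\int_E|p-\widehat p|\\&\le\zeta+(M+1)h^2+2(M+1)\Big(\int u^2w\Big)^{1/2}\{R(\widehat d)+\delta\}^{1/2}.\end{aligned}$$
The last term is at most $2(M+1)^2\int u^2w+\{R(\widehat d)+\delta\}/2$. Hence
$$R(\widehat d)\le2\zeta+\delta+2(M+1)h^2+4(M+1)^2\int u^2w .$$
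Since $u$ does not depend on $c$, Tonelli's theorem gives $\mathbb E_\nu\int u^2w\le C_M\lambda_\delta^\gamma h^2$. Taking $\zeta=0$ proves the first bound. The second follows from Proposition 3 with $\delta=1/n$.

For learned predictors, let $m_J=\mathbb E[Y\mid\mathcal F_J]$. Let $f$ and $\widehat f$ be the two marginal densities of $(X_0,X_J)$. Let $h_J$ be the Hellinger distance between the two conditional laws of $Z$ given these variables. Then
$$h^2=\int\big(\sqrt f-\sqrt{\widehat f}\,\big)^2+\int\sqrt{f\widehat f}\;h_J^2,\qquad|\widehat m_J-m_J|\le\min(1,h_J).$$
Because $f+\widehat f=(\sqrt f-\sqrt{\widehat f})^2+2\sqrt{f\widehat f}$, we obtain
$$\int(\widehat m_J-m_J)^2\,d(P+\widehat P)\le2h^2 .$$
For any rule, $\{J_d=J\}\in\mathcal F_J$. By the bias–variance identity, replacing $\widehat m$ by $m$ under $\widehat P$ adds between $0$ and $2^{M+1}h^2$ to its expected loss. The same is true of replacing $m$ by $\widehat m$ under $P$. We may therefore apply the preceding argument with $\zeta=2^{M+1}h^2$, and add $2^{M+1}h^2$ to the result. ■

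### A.6 Proof of the lower bounds

**Proof of Theorem 9.** (i) Let $Y$ be a fair coin, with squared loss and optimal predictors. Test 1 shows $Y$ with probability $t(X_0)$ and is otherwise blank. The other tests are constant. Then $W_{1|\emptyset}=t(X_0)/4$.

Choose the law of this variable so that intervals of radius $s\le1$ centered in its support $F$ have mass comparable to $s^\alpha$. A self-similar Cantor measure does this for $\alpha<1$, and the uniform law does it for $\alpha=1$. The set $F\times[0,1]^{M-1}$ has dimension $M-1+\alpha$.

For $c_1\in F$, reverse the optimal decision on test 1 whenever $|c_1-W_{1|\emptyset}|\le\varepsilon$. This rule is $\varepsilon$-optimal. For a small fixed $\theta>0$, its conditional regret exceeds $\theta\varepsilon$ with probability at least a constant times $\varepsilon^\alpha$. This gives the claim.

(ii) Given a family of rules, let $\widehat B(x_0)$ be the Lebesgue measure of the set of prices at which the test is ordered at $x_0$. The prices with a wrong decision include a set of measure at least $|\widehat B-B|$ lying on one side of $B$. The integral of $|c-B|$ over such a set is at least $(\widehat B-B)^2/2$. Conversely, for any estimator $\widehat B\in[0,1]$, ordering the test when $c<\widehat B$ attains this value.

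(iii) Let $X_0$ be uniform on $[0,1]^{p_0}$, and let $X_j=(I_j,U_j)$. The $U_j$ are fair bits, independent of each other and of $(X_0,I_1,I_2)$. Given $X_0=x$, there are three possibilities:

- With probability $t_1(x)$, $(I_1,I_2)=(1,0)$ and $Y=U_1$.
- With probability $t_2(x)$, $(I_1,I_2)=(0,1)$ and $Y=U_2$.
- Otherwise, $(I_1,I_2)=(0,0)$ and $Y=U_1+U_2\bmod2$.

The outcome is determined once both tests are seen, or once a test with $I_j=1$ is seen. In every other state it is a fair coin. So the optimal predictors and the second-stage contrasts do not depend on $t_1,t_2$. At the stated prices, it is optimal after one test to order the other unless $Y$ is determined. The three first actions have values
$$A_0=\tfrac14,\qquad A_1=c_1+c_2-c_2t_1(x),\qquad A_2=c_1+c_2-c_1t_2(x).$$
In particular, if $t_2=0$, the gap between the two tests is $c_2t_1(X_0)$. Choosing $t_1(X_0)$ to have distribution function $1/\log(1/s)$ near zero violates every polynomial margin condition on the whole box of prices.

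For the lower bound, put $k=\lceil n^{1/(\beta+p_0)}\rceil$ and divide $[0,1]^{p_0}$ into cubes of side $1/k$ with lower corners $x_i$. Fix a smooth nonzero $\varphi$, supported in the open unit cube, with $0\le\varphi\le1/2$. Put $\varphi_i(x)=k^{-\beta}\varphi(k(x-x_i))$. For $\vartheta\in\{1,2\}^{k^{p_0}}$, set
$$t_j=\sum_{i:\,\vartheta_i=j}\varphi_i .$$
If $\varphi$ is scaled by a small enough constant, all these laws belong to the model. Their first-stage contrasts are within $k^{-\beta}$ of known constants.

On cube $i$, every first action other than test $\vartheta_i$ has regret at least $\varphi_i(x)/20$. Changing $\vartheta_i$ alone changes the law of the complete sample by at most
$$n\int\varphi_i\le nk^{-\beta-p_0}/2\le1/2$$
in total variation. Now draw $\vartheta$ uniformly. For every price and every $x$ in cube $i$, any learner takes a wrong first action with probability at least $1/4$. Its mean regret is therefore at least $k^{-\beta}\int\varphi/80$ at each price. Averaging over $\nu$ and bounding the mean over $\vartheta$ by the maximum completes the proof. ■
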